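\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\title{Indifferent followers and the failure of the optimality system in
Stackelberg boundary control of the semi-linear heat equation}
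\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hierarchical control problem of \cite{CFTV,Villa} for
$y_t-\Delta y+F(y)=0$ in a smooth bounded domain of $\R^n$, where $F\in C^1$
is globally Lipschitz and $F(0)=0$. Both players act on the boundary. The
follower selects a null control of least weighted cost and the leader tracks a
target. We prove that, as soon as $F$ is not linear, the leader can leave the
follower with arbitrarily many best responses, in every dimension and for every
initial datum. An inner leader can do the same. Now take Carleman weights and
boundary controls. If $n\le3$, $F$ is not linear and has three bounded
continuous derivatives, and the whole domain is tracked, we obtain tracking
costs for which the Stackelberg pair is unique and does not satisfy the first
order optimality system. In any dimension, the pair is unique for generic
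targets, and it is unique for all targets if and only if $F$ is linear.
\end{abstract}

\section{Introduction and main results}

In much of the literature on hierarchical control of parabolic equations, the
leader has a controllability objective and the followers minimize costs that
contain a large penalization parameter; see \cite{AFS}. Calsavara,
Fern\'andez-Cara, de Teresa and Villa \cite{CFTV} exchanged these tasks. For
distributed controls they proved that a leader-follower pair exists, and that
it is unique in the linear case. Villa \cite{Villa} studied the semi-linear
problem with boundary controls.

After this exchange the follower solves a nonconvex problem with no
penalization parameter. Two questions arise. Is its response determined by the
leader? May the leader replace the follower's problem by its Euler--Lagrange
equation, as is done in the derivation of the optimality system? We show that,
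under the hypotheses stated below, each answer is positive only for linear
equations.

Let $\Omega\subset\R^n$ be a bounded connected open set with smooth boundary
$\Gamma$ and outer normal $\nu$, and let $T>0$. Fix two disjoint nonempty
relatively open sets $\gamma,\sigma\subset\Gamma$. We write $Q$, $\Sigma$,
$\gamma_T$, $\sigma_T$ for the products of $\Omega$, $\Gamma$, $\gamma$,
$\sigma$ with $(0,T)$. Throughout the paper,
\[
y_0\in L^2(\Omega),\qquad F\in C^1(\R),\qquad F(0)=0,\qquad |F'|\le M .
\]
The state associated with a leader $v$ and a follower $f$ solves
\begin{equation}\label{sys}
\left\{\begin{array}{lll}
y_t-\Delta y+F(y)=0&\text{in}&Q,\\
y=f1_\gamma+v1_\sigma&\text{on}&\Sigma,\\
y(0)=y_0&\text{in}&\Omega.
\end{array}\right.
\end{equation}
Weights $\varrho,\varrho_0\in C^2(\overline\Omega\times[0,T))$ and
$\varrho_*\in C([0,T))$ are called \emph{admissible} if $(T-t)^{1/2}\varrho$,
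$\varrho_0$ and $\varrho_*$ have positive lower bounds. They define the Hilbert
spaces
\[
\cY=\{y:\varrho y\in L^2(Q)\},\quad
\cF=\{f:\varrho_0f\in L^2(\gamma_T)\},\quad
\cV=\{v:\varrho_*v\in L^2(\sigma_T)\},
\]
and $\cH=\cY\times\cF$. A state that belongs to $\cY$ satisfies $y(T)=0$. The
main example is given by the \emph{Carleman weights} of \cite{Villa}, which are
recalled in Section \ref{s:prel}.

\begin{definition}
The cost of the follower is
\[
S(v;f)=\frac12\int_Q\varrho^2|y|^2+\frac12\int_{\gamma_T}\varrho_0^2|f|^2 .
\]
A \emph{best response} to $v$ is a global minimizer of $S(v;\cdot)$ of finite
cost, and its state is a \emph{best state}. The set of best responses is
$\Phi[v]$, and $\cG=\{(v,f):v\in\cV,\ f\in\Phi[v]\}$.
\end{definition}

\begin{definition}
Let $\alpha>0$, let $\Omega_d\subset\Omega$ be open and nonempty,
$Q_d=\Omega_d\times(0,T)$ and $y_d\in L^2(Q_d)$. A \emph{Stackelberg pair} is a
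minimizer over $\cG$ of
\[
P(v;f)=\frac\alpha2\int_{Q_d}|y-y_d|^2+\frac12\int_{\sigma_T}\varrho_*^2|v|^2 .
\]
\end{definition}

Put $L=\partial_t-\Delta$, $L^*=-\partial_t-\Delta$, $L_a=L+a$ and
$L_a^*=L^*+a$. For Carleman weights and $F\in C^2$, a pair $(v,f)$ with state
$y$ satisfies the \emph{optimality system} if there are $\zeta\in\cY$ and
$p,\psi$ in the space $\cP$ of Section \ref{s:prel} such that
\begin{equation}\label{OS}
\left\{\begin{array}{ll}
L^*_{F'(y)}p=\varrho^2y,& f=\varrho_0^{-2}\partial_\nu p\ \text{ on }\gamma_T,\\[2pt]
L_{F'(y)}\zeta=0,\quad\zeta(0)=0,&
\zeta=\varrho_0^{-2}\partial_\nu\psi\,1_\gamma\ \text{ on }\Sigma,\\[2pt]
L^*_{F'(y)}\psi=\alpha(y-y_d)1_{\Omega_d}+(\varrho^2-F''(y)p)\zeta,\quad&
v=\varrho_*^{-2}\partial_\nu\psi\ \text{ on }\sigma_T .
\end{array}\right.
\end{equation}
The first line is the Euler--Lagrange equation of the follower. The other two
are the Lagrange multiplier rule for minimizing $P$ subject to that equation.

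\begin{remark}
System \eqref{OS} is that of \cite[Proposition 2.3]{Villa}, with
$\psi=\hat\zeta+\hat\phi$ and $\zeta=\varrho^{-2}L^*\hat\phi$ in the notation
used there. The formula for $v$ is printed there with the opposite sign. Our
sign is the one that holds for linear $F$; see Remark \ref{r:lin}.
\end{remark}

We also consider a leader acting in a nonempty open set $\omega\subset\Omega$,
with the same cost $S$:
\begin{equation}\label{sys2}
\left\{\begin{array}{lll}
y_t-\Delta y+F(y)=v1_\omega&\text{in}&Q,\\
y=f1_\gamma&\text{on}&\Sigma,\\
y(0)=y_0&\text{in}&\Omega.
\end{array}\right.
\end{equation}

\subsection{Main results and plan of the paper}

In all the statements $\Omega$, $\gamma$, $\sigma$, $T$ and $y_0$ are
arbitrary. The first three theorems concern \eqref{sys}. When $F$ is linear, the
follower has at most one best response by strict convexity.

\begin{theorem}\label{t:ties}
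Let the weights be admissible and suppose that $F$ is not linear. For every
$m\ge1$ there is a continuous leader $v$, with compact support in $\sigma_T$,
that has at least $m+1$ best responses. Moreover, no continuous map
$\cV\to\cF$ assigns a best response to each leader.
\end{theorem}

So no choice of the parameters in the weights restores uniqueness for all
leaders. The jumps of the response also affect the optimal leader.

\begin{theorem}\label{t:fail}
Take Carleman weights, $n\le3$ and $\Omega_d=\Omega$. Suppose that $F\in C^3$
is not linear and that $F''$ and $F'''$ are bounded. For every sufficiently
large $\alpha$ there is $y_d\in L^2(Q)$ for which there is exactly one
Stackelberg pair, and this pair does not satisfy \eqref{OS}.
\end{theorem}

This applies for instance to $F(y)=\sin y$. It shows that the characterization
in \cite[Proposition 2.3]{Villa} is not valid in general. The argument given
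there treats a minimizer of $P$ on $\cG$ as a minimizer on the larger set where
the follower is only stationary. The existence of a pair is not affected, and
its uniqueness is settled by the next result.

\begin{theorem}\label{t:pair}
Take Carleman weights and any $n$, $\alpha$ and $\Omega_d$. A Stackelberg pair
exists for every $y_d$. It is unique for $y_d$ in a dense $G_\delta$ subset of
$L^2(Q_d)$. It is unique for every $y_d$ if and only if $F$ is linear.
\end{theorem}

\begin{theorem}\label{t:inner}
Consider \eqref{sys2} with admissible weights, and suppose that $F$ is not
linear. For every $m\ge1$ there is a continuous leader, with compact support in
$\omega\times(0,T)$, that has at least $m+1$ best responses.
\end{theorem}

The closest results on nonuniqueness concern tracking functionals. Pighin
\cite{Pighin} constructed targets with two minimizers for semi-linear elliptic
equations in a ball. Christof and Hafemeyer \cite{CH} obtained nonuniqueness
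for every weakly continuous non-affine control-to-state map, by choosing both a
desired state and a desired control. Theorem \ref{t:pair} adapts their
convexity argument. That argument does not give Theorem \ref{t:ties}, because
$S$ contains no target and the leader reaches it only through the state
equation. Mirrlees \cite{Mirrlees} discovered, with a finite dimensional
example, that replacing a follower by its first order condition can be wrong;
see also \cite{YZ}. Theorem \ref{t:fail} shows that here this happens for every
nonlinearity in the stated class.

The proof of Theorem \ref{t:ties} rests on causality. The leader emits a very
large and concentrated pulse whose effect at a distance is negligible. Just
before the pulse, its adjoint state is already large while the state itself is
still of order one. This adds to $S$ a large nonconvex function of the heat
flux at one point of $\sigma_T$, and the follower then avoids a certain value
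of that flux. With $m$ pulses, Lebesgue's covering theorem produces $m+1$ tied
responses.

The pulse is built in Proposition \ref{p:pulse}. Theorems \ref{t:ties},
\ref{t:fail} and \ref{t:pair} are proved in Sections \ref{s:ties},
\ref{s:fail} and \ref{s:pair}, and Theorem \ref{t:inner} in Section
\ref{s:inner}.

\subsection{Preliminaries}\label{s:prel}

A \emph{potential} is a measurable function $a$ with $|a|\le M$. All constants
are independent of the potential. We often use the identity
\begin{equation}\label{pot}
F(y+z)-F(y)=az,\qquad a=\int_0^1F'(y+sz)\,ds .
\end{equation}
The following facts are classical \cite{LM,LSU,FI}. They concern solutions by
transposition of
\begin{equation}\label{lin}
L_az=r\ \text{ in }Q,\qquad z=h1_\gamma+e1_\sigma\ \text{ on }\Sigma,\qquad
z(0)=z_0 .
\end{equation}
\begin{itemize}
\item[(L1)] The $L^2$ norms of the data bound $z$ in $H^{1/2,1/4}(Q)$, a space
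compactly embedded in $L^2(Q)$. The comparison principle holds.
\item[(L2)] Suppose that $r$ is bounded and the boundary datum is smooth near a
compact subset of $\overline\Omega\times(0,T]$. Near that set $z$ is in
$W^{2,1}_q$ for all $q<\infty$, and $z$, $\nabla z$ are H\"older continuous.
These norms are bounded by $\|z\|_{L^2(Q)}$ and by the local $L^\infty$ and
$C^2$ norms of $r$ and of the boundary datum.
\item[(L3)] Let $0<\tau<\tau'<T$. For $L_az=0$, any $z(\tau)\in L^2(\Omega)$ is
driven to zero at time $\tau'$ by a control on $\gamma$ with
$\|h\|_{L^2}\le C\|z(\tau)\|_{L^2}$. Also, if $e=0$, $z_0=0$ and $r=0$ for
$t>\tau$, then \eqref{lin} has a solution $(z,h)$ that vanishes for $t\ge\tau'$
and satisfies $\|z\|_{H^{2,1}(Q)}\le C\|r\|_{L^2}$ and
$\|z\|_{L^\infty}\le C\|r\|_{L^\infty}$.
\end{itemize}
One obtains (L3) by enlarging $\Omega$ across $\gamma$ and using a distributed
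null control at positive distance from $\Omega$. By (L2) and (L3), if $r$ and
$e$ vanish for $t>\tau$, then \eqref{lin} has a solution with
\begin{equation}\label{head}
\|(z,h)\|_\cH\le C_\tau\|z^{\rm free}\|_{L^2(Q)},
\end{equation}
where $z^{\rm free}$ is the solution for $h=0$.

We now describe the Carleman weights. Let $0\le\eta_0\in C^2(\overline\Omega)$
have no critical point and satisfy $\partial_\nu\eta_0\le0$ on
$\Gamma\setminus\gamma$. Let $\ell\in C^2([0,T])$ be positive on $[0,T)$ and
equal to $t(T-t)$ near $T$. Put
\begin{gather*}
\theta=s_0\big(e^{4\lambda_0\|\eta_0\|_\infty}
-e^{\lambda_0(2\|\eta_0\|_\infty+\eta_0)}\big),\qquad
\tilde\xi=s_0\ell^{-1}e^{\lambda_0(2\|\eta_0\|_\infty+\eta_0)},\\
\varrho=e^{\theta/\ell},\quad
\varrho_0=\lambda_0^{-2}\tilde\xi^{-3/2}\varrho,\quad
\varrho_1=\lambda_0^{-1}\tilde\xi^{-1/2}\varrho,\quad
\varrho_2=\tilde\xi^{1/2}\varrho,
\end{gather*}
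and take any continuous $\varrho_*(t)\ge\max_x\varrho_2(x,t)$. The parameters
$\lambda_0$ and $s_0$ are fixed so large that $2\max\theta<3\min\theta$ and that
the Carleman inequality
\begin{equation}\label{carl}
\int_Q\varrho_2^{-2}(|q_t|^2+|\Delta q|^2)+\varrho_1^{-2}|\nabla q|^2
+\varrho_0^{-2}|q|^2
\le C\Big(\int_Q\varrho^{-2}|L_a^*q|^2
+\int_{\gamma_T}\varrho_0^{-2}|\partial_\nu q|^2\Big)
\end{equation}
holds for every potential and every $q\in C^2(\overline Q)$ vanishing on
$\Sigma$; see \cite{FI} and \cite[Section 1.2]{Villa}. The right hand sides for
different potentials define equivalent norms, and $\cP$ is the completion.

We have
$\|\partial_\nu q\|^2_{L^2(\Gamma)}\le
C\|\nabla q\|_{L^2(\Omega)}\|\Delta q\|_{L^2(\Omega)}$ and
$\varrho_1\le C(T-t)\varrho_2$. Hence
$\int_\Sigma(T-t)^{-1}\varrho_*^{-2}|\partial_\nu q|^2\le C\|q\|_\cP^2$. Let
$r\in\cY$, $e\in\cV$ and $z_0=0$. By Green's formula and density,
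$(z,h)\in\cH$ solves \eqref{lin} if and only if
\begin{equation}\label{green}
\int_QzL_a^*q+\int_{\gamma_T}h\,\partial_\nu q
=\int_Qrq-\int_{\sigma_T}e\,\partial_\nu q\qquad\forall q\in\cP .
\end{equation}
The Riesz theorem therefore gives a solution with
\begin{equation}\label{tail}
\|(z,h)\|_\cH\le C\big(\|r\|_\cY+\|(T-t)^{1/2}e\|_\cV\big).
\end{equation}

The next lemma is the usual fixed point argument; compare \cite{FPZ}.

\begin{lemma}\label{l:fix}
Fix $\bar y\in L^2(Q)$ and $L^2$ data $r,e,z_0$. Suppose that \eqref{lin} has a
solution with $\|(z,h)\|_\cH\le R$ for every potential. Then it has such a
solution when $az$ is replaced by $F(\bar y+z)-F(\bar y)$. The same is true for
another initial time, and for pairs required to vanish after a given time.
\end{lemma}

\begin{proof}
The closed convex hull of all these $z$ is compact in $L^2(Q)$ by (L1). To $w$
in this hull, associate the set of those $z$ that correspond to the potential
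$\int_0^1F'(\bar y+sw)\,ds$. These sets are nonempty and convex. The graph is
closed because balls of $\cH$ are weakly compact. Kakutani's theorem gives a
fixed point.
\end{proof}

\begin{lemma}\label{l:stab}
Take Carleman weights, or take admissible weights and only consider leaders
that vanish after a fixed time $\tau<T$. Then $\Phi[v]\ne\emptyset$, and best
responses satisfy $\|(y,f)\|_\cH\le C(\|v\|_\cV+\|y_0\|_{L^2})$. If
$v_k\rightharpoonup v$ in $\cV$ and $f_k\in\Phi[v_k]$, a subsequence of
$(y_k,f_k)$ converges strongly in $\cH$ to a best state and response for $v$.
\end{lemma}

\begin{proof}
Lemma \ref{l:fix}, \eqref{head} and \eqref{tail} give a follower satisfying the
bound. A minimizer exists by the direct method and (L1).

Let $e_k=v_k-v$. We claim that \eqref{lin} with $e=e_k$, $r=0$, $z_0=0$ has
solutions tending to zero in $\cH$, uniformly in $a$. For $e_k1_{t<\tau}$ this
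follows from \eqref{head}, since $z^{\rm free}\to0$ by compactness. For
Carleman weights the remaining part costs at most $C(T-\tau)^{1/2}$ by
\eqref{tail}, and $\tau$ is arbitrary. This proves the claim. Lemma
\ref{l:fix}, with $\bar y$ a best state for $v$, now gives
$\limsup S(v_k;f_k)\le\min S(v;\cdot)$. So weak limits of $(y_k,f_k)$ are
optimal for $v$, and the norms converge.
\end{proof}

\begin{lemma}\label{l:av}
Let $O\subset\R^{n+1}$ be open and $A_k>0$. Suppose that $y_k/A_k\to Y$ and
$z_k/A_k\to0$ locally uniformly in $O$, together with their spatial gradients,
and that $\nabla Y\ne0$ a.e. Then $g_k=\int_0^1F'(y_k+sz_k)\,ds-F'(y_k)$ tends
to zero weakly-$*$ in $L^\infty(O)$.
\end{lemma}

\begin{proof}
The function $A_k^{-1}\int_0^1[F(y_k+sz_k)-F(y_k)]\,ds$ tends to zero locally
uniformly, and its gradient is $g_k\nabla Y+o(1)$. So every weak-$*$ limit $g$
of $g_k$ satisfies $g\nabla Y=0$.
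\end{proof}

\begin{lemma}\label{l:uc}
Let $I$ be an open interval and let $w\in L^2_{\rm loc}$ solve $L_aw=0$ in
$\Omega\times I$. If $w=0$ on a measurable set $E$, then $w(\cdot,t)\equiv0$
for almost every $(x,t)\in E$.
\end{lemma}

\begin{proof}
We argue as in \cite{dFG}. Let $Q_r$ be the parabolic cylinders centered at a
parabolic density point $(x,t)$ of $E$. The local $L^2$--$L^\infty$ estimate
gives
\[
\sup_{Q_r}|w|\le C\big(|Q_{2r}\setminus E|/|Q_{2r}|\big)^{1/2}\sup_{Q_{2r}}|w| .
\]
Hence $\sup_{Q_r}|w|=O(r^k)$ for every $k$. By \cite{EF}, a solution of
$|Lw|\le M|w|$ with such a zero vanishes on the connected slice
$\Omega\times\{t\}$.
\end{proof}

\section{Boundary controls}

Choose coordinates in which $0\in\sigma$ and the inner normal at $0$ is
$\mathbf n=(0,\dots,0,1)$. For $X=(x,t)$ write $|X|=|x|+|t|^{1/2}$ and
$\langle X\rangle=1+|X|$. For small $\ep>0$ put
\[
\Lambda=\ep^{-1}|\log\ep| .
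\]
Let $E_\kappa$ be the space of measurable functions on $\R^{n+1}$ that vanish
for $t<0$ and have finite norm $\|g\|_\kappa=\sup\langle X\rangle^\kappa|g|$.
The proof of the following lemma is in the appendix.

\begin{lemma}\label{l:mom}
Let $\kappa>n+2$ be noninteger, and let $O\subset\{t>0\}$ be bounded, open and
nonempty. There is a linear map $\mathcal E:E_\kappa\to E_{\kappa-2}$ such that
$L\mathcal Eg=g$ outside $O$ and
$\|\mathcal Eg\|_{\kappa-2}+\|\nabla\mathcal Eg\|_{\kappa-2}\le C\|g\|_\kappa$.
\end{lemma}

If $F$ is not linear, we can fix $b\in\R$ such that
\[
D(x)=F(b+x)+F(b-x)-2F(b)
\]
is not identically zero for $x>0$.

\begin{proposition}\label{p:pulse}
Let the weights be admissible, let $F$ be not linear, and let $t_0\in(0,T)$.
There are $c_0>0$ and, for small $\ep$, functions
$\phi_\ep\in C(\overline Q)\cap H^{2,1}(Q)$ supported in
$\{|(x,t-t_0)|\le2\sqrt\ep\}$ with the following properties.
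\begin{enumerate}
\item[(i)] $L\phi_\ep+F(\phi_\ep)\to0$ in $L^\infty(Q)$.
\item[(ii)] If $a$ is a potential, $L_az=0$ in $Q$ and $z=0$ on $\sigma_T$,
then $|\langle\phi_\ep,z\rangle_\cY|\le C\Lambda\|z\|_{L^2(Q)}$.
\item[(iii)] Along a sequence $\ep\to0$, suppose that
$u_\ep(\ep x,t_0+\ep^2t)-b$ and its gradient tend to zero locally uniformly in
$\{x_n>0\}$. Let $z_\ep^\pm$ vanish on $\sigma_T$ and solve
\[
Lz+F(\phi_\ep+u_\ep+z)-F(\phi_\ep+u_\ep)=0\quad\text{in }Q .
\]
If $\ep z^\pm_\ep$ are bounded in $L^2(Q)$ and
$\ep\,\partial_{x_n}z_\ep^\pm(0,t_0)\to\pm1$, then
\[
\ep\Lambda^{-1}\langle\phi_\ep,z_\ep^++z_\ep^-\rangle_\cY\to-c_0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\kappa=2n+41/2$ and an integer $N>\kappa$. Let
$\Omega_\ep=\ep^{-1}\Omega$, $\Omega_0=\{x_n>0\}$ and
$\mu_\ep(x)=\varrho^2(\ep x,t_0)$. Constants do not depend on small $\ep\ge0$.

\textbf{Step 1. A linear pulse and its adjoint state.}
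Take $\eta\in C_c^\infty(\{|x|<1\})$ with $\int_{\R^{n-1}}\eta(x',0)\,dx'=1$
(that is, $\eta(0)=1$ if $n=1$). Take $g\in C^\infty(\R)$ supported in $[0,1]$,
to be chosen in Step 2. Let $U$ solve $LU=0$ in $\Omega_\ep\times\R$, with
$U=\eta(x)g(t)$ on the boundary and $U=0$ for $t\le0$. Denoting by
$e^{t\Delta}$ the Dirichlet semigroup of $\Omega_\ep$, put
\[
Y_\ep=\partial_t^{2N}U,\qquad
W_\ep(t)=\int_t^\infty e^{(s-t)\Delta}\big(\mu_\ep Y_\ep(s)\big)\,ds .
\]
Thus $L^*W_\ep=\mu_\ep Y_\ep$, and $W_\ep$ vanishes on the boundary. We claim
that
\begin{equation}\label{decay}
|Y_\ep|+|\nabla Y_\ep|\le C(1+|x|+|t|)^{-2N},\qquad
|W_\ep|\le C(1+|x|+|t|)^{-N}.
\end{equation}

Let $G$ be the heat kernel of $\R^n$. By comparison,
$|\partial_t^iU|\le C_iG(x,t+1)$ for $t\ge0$. For $\tau\ge1$ the operator
$\Delta^ie^{\tau\Delta}$ has norm at most $C_i\tau^{-i}$ from $L^2$ to
$L^2\cap L^\infty$, in any domain. Since
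$\partial_t^iU(t)=\Delta^ie^{(t-1)\Delta}U(1)$ for $t>1$, we get
\[
\|\partial_t^iU(t)\|_{L^2\cap L^\infty}\le C_i(1+t)^{-i},\qquad t\ge0 .
\]
Use this for $|x|\le t$ and the Gaussian bound for $|x|>t$. This gives the
estimate of $Y_\ep$, and local regularity gives that of $\nabla Y_\ep$.

For $t\ge-1$ it follows that $\|W_\ep(t)\|_\infty\le C(2+t)^{1-2N}$. For
$t\le-1$, integrating by parts $N$ times,
\[
W_\ep(t)=\int_0^\infty(-\Delta)^Ne^{(s-t)\Delta}
\big(\mu_\ep\partial_s^NU(s)\big)\,ds ,
\]
so $\|W_\ep(t)\|_\infty\le C|t|^{-N}$. Finally let $|x|\ge1+|t|$, and split the
integral defining $W_\ep(x,t)$ at $s=|x|$. The part $s>|x|$ is
$O(|x|^{1-2N})$. In the other part $s-t\le2|x|$, so the kernel has mass
$O(e^{-|x|/C})$ outside the ball of center $x$ and radius $|x|/2$. This part is
then $O(|x|^{1-2N})$ as well, and \eqref{decay} is proved.

By local regularity up to the boundary and uniqueness of decaying solutions,
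$Y_\ep\to Y_0$, $\nabla Y_\ep\to\nabla Y_0$ and $W_\ep\to W_0$ locally uniformly
in $\Omega_0\times\R$.

\textbf{Step 2. Choice of the profile.} We choose $g$ so that
\begin{equation}\label{profile}
c_0:=\int_{\Omega_0\times(-\infty,0)}W_0\,D(x_n)>0,\qquad
\nabla Y_0\ne0\ \text{ a.e. in }\Omega_0\times(0,\infty).
\end{equation}
Let $\Pi_0(x,s)=(4\pi)^{-1/2}xs^{-3/2}e^{-x^2/4s}1_{s>0}$ be the Poisson kernel
of the half line. The integrals of $Y_0$ and $W_0$ with respect to $x'$ are
\begin{align*}
\bar Y(x,t)&=\int_0^1\Pi_0(x,t-s)g^{(2N)}(s)\,ds,\\
\bar W(x,t)&=\frac{\mu_0}2\int_0^1
\big[\Pi_0(x,s-t)-\Pi_0(x,t-s)\big]g^{(2N-1)}(s)\,ds .
\end{align*}
Indeed, the last expression vanishes at $x=0$ and as $t\to+\infty$. It solves
$L^*\bar W=\mu_0\bar Y$ because $L^*=-2\partial_t$ on caloric functions.

Put $\cD(s)=\int_0^\infty\Pi_0(x,s)D(x)\,dx$. Since $|D(x)|\le2Mx$, this
function is analytic for $s>0$ and $\cD^{(i)}(s)=O(s^{-i})$ for $i\ge0$. Since
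$D(x)=o(x)$ at $0$, we have $\cD(0+)=0$. Integration by parts gives
\[
c_0=-\frac{\mu_0}2\int_{-\infty}^0\int_0^1\cD^{(2N-1)}(s-t)g(s)\,ds\,dt
=\frac{\mu_0}2\int_0^1\cD^{(2N-2)}(s)g(s)\,ds .
\]
If $\cD^{(2N-2)}$ vanished on $(0,1)$, then $\cD$ would be a bounded polynomial
with $\cD(0+)=0$, hence zero. Injectivity of the Laplace transform would give
$D=0$, which is false. By the Weierstrass theorem we therefore have $c_0>0$ for
$g(s)=\pm s^ie^{-1/(s(1-s))}$ on $(0,1)$, with a suitable sign and a suitable
integer $i\ge0$.

For this $g$, the function $\bar Y(0,t)=g^{(2N)}(t)$ has isolated zeros in
$(0,1)$. For $t>1$, $\partial_x\bar Y(0,t)$ is a nonzero multiple of
$\int_0^1(t-s)^{-3/2-2N}g(s)\,ds\ne0$. So for almost every $t>0$ the function
$Y_0(\cdot,t)$ is not zero. It is analytic and decays at infinity, so its
gradient is nonzero almost everywhere. This proves \eqref{profile}.

\textbf{Step 3. The nonlinear pulse.} Let $A=\Lambda\ep^{-n-5}$ and
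$\chi(x,t)=\chi_0(\sqrt\ep\,x,\ep t)$, where $\chi_0\in C_c^\infty(\{|X|<2\})$
equals $1$ for $|X|\le1$. Use Lemma \ref{l:mom} with
$O=\{|x+\mathbf n|<1/2\}\times(0,1)$, which does not meet
$\Omega_\ep\times\R$. Consider the equation
\[
\Psi=-\mathcal E\big(1_{\Omega_\ep}A^{-1}F(AV)\big),\qquad
V=\chi\,(Y_\ep+\ep^2\Psi).
\]
We have $\langle X\rangle^2\le C/\ep$ on the support of $\chi$, so
$\|\ep^2\chi\Psi\|_\kappa\le C\ep\|\Psi\|_{\kappa-2}$. The contraction principle
in $E_{\kappa-2}$ gives a solution with
$|\Psi|+|\nabla\Psi|\le C\langle X\rangle^{2-\kappa}$. Note that $V=0$ for
$t<0$. Define
\[
\phi_\ep(x,t)=A\,V\big(x/\ep,(t-t_0)/\ep^2\big).
\]
In $\Omega_\ep\times\R$,
\[
LV+\ep^2A^{-1}F(AV)=[L,\chi](Y_\ep+\ep^2\Psi)+\ep^2(1-\chi)A^{-1}F(AV).
\]
The right hand side is supported in $|X|\ge\ep^{-1/2}$, so it is
$O(\ep^{(\kappa-2)/2})=O(\ep^{n+9})$. Since
$A\ep^{-2}=\ep^{-n-8}|\log\ep|$, property (i) follows.

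\textbf{Step 4. The cross term.} Let $z$ be as in (ii) and put
$Z(x,t)=\ep^{-1}z(\ep x,t_0+\ep^2t)$. In this step $a$, $\varrho$ and $u_\ep$
are also evaluated at $(\ep x,t_0+\ep^2t)$. Then $LZ=-\ep^2aZ$. On the support
of $\chi$, the function $Z$ vanishes on the boundary, and (L2) gives
$|\nabla Z|\le C\|z\|_{L^2}$ and $|Z|\le C|x|\,\|z\|_{L^2}$. Write
\[
\varrho^2V=\chi\,(\mu_\ep Y_\ep+\ep^2E),\qquad
E=\ep^{-2}(\varrho^2-\mu_\ep)Y_\ep+\varrho^2\Psi .
\]
As $\varrho$ is locally Lipschitz in time,
$|E|\le C\langle X\rangle^{2-\kappa}$ on the support of $\chi$. Changing
variables and using $\int\mu_\ep Y_\ep\chi Z=\int W_\ep L(\chi Z)$, we obtain
\begin{equation}\label{cross}
\Lambda^{-1}\langle\phi_\ep,z\rangle_\cY=\ep^{-2}\int\varrho^2VZ
=\int\chi\,(E-aW_\ep)Z+\ep^{-2}\int W_\ep[L,\chi]Z .
\end{equation}
The integrals are over $\Omega_\ep\times\R$. By \eqref{decay} the last term is
$O(\ep)\|z\|_{L^2}$, and (ii) follows.

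For (iii), apply \eqref{cross} to $z=\ep z_\ep^\pm$. The corresponding
functions $Z^\pm$ converge locally uniformly to $\pm x_n$, together with their
gradients. The potentials are $a^\pm=\int_0^1F'(AV+u_\ep+sZ^\pm)\,ds$. When the
two identities are added, the terms with $E$ cancel in the limit.

For $t<0$ we have $V=0$, so $a^+Z^++a^-Z^-\to D(x_n)$. For $t>0$ we have
$(AV+u_\ep)/A\to Y_0$ together with the gradient. By \eqref{profile} and Lemma
\ref{l:av}, $a^+-a^-$ tends weakly-$*$ to zero there. Hence so does
$a^+Z^++a^-Z^-$ on compact sets. The bounds \eqref{decay} allow us to pass to
the limit, and the limit is $-c_0$.
\end{proof}

\subsection{The responses of the follower}\label{s:ties}

\begin{proof}[Proof of Theorem \ref{t:ties}]
\textbf{Step 1. A cube of leaders.} Fix disjoint closed intervals
$J_1,\dots,J_m\subset(0,T)$ with centers $t_j$, and a relatively open set
$\sigma_0\Subset\sigma$ containing $0$. Put $\xi_j(u)=\partial_{x_n}u(0,t_j)$.
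Take $e_*,e_0\in C_c^\infty(\sigma_T)$ with $e_*=1$ and $e_0=t-t_j$ on each
$\sigma_0\times J_j$.

Let $B\ge1$, to be fixed in Step 2. There are nonnegative
$e_j\in C_c^\infty(\sigma_T)$, supported in $\sigma_0\times(J_j\cap\{t<t_j\})$,
such that
\begin{equation}\label{ej}
\|e_j\|_{L^2}\le1/B,\qquad\xi_j(u_j)\ge1\ \text{ for every potential},
\end{equation}
where $u_j$ solves \eqref{lin} with $e=e_j$ and all other data zero. To see
this, take $e_j=e(x/\rho,(t-t_j)/\rho^2)$, where $e\ge0$ is a bump function
supported in $\{t<0\}$ with $e(0,-1)>0$. For $a=0$, rescaling and Hopf's lemma
in the half space give $\xi_j(u_j)\ge c/\rho$ for small $\rho$. By comparison,
a potential changes this bound at most by the factor $e^{-MT}$. So \eqref{ej}
holds when $\rho$ is small.

Let $\phi$ be the sum of the pulses of Proposition \ref{p:pulse} at
$t_1,\dots,t_m$, and put $r_\ep=L\phi+F(\phi)$. The supports are disjoint, so
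$r_\ep\to0$ uniformly. For $\beta\in[-B,B]^m$ define
\[
v_\beta=\phi|_{\sigma_T}+e^\beta,\qquad
e^\beta=b\,e_*+\Lambda\Big(e_0+\sum_{j=1}^m\beta_je_j\Big).
\]
We write the states for this leader as $y=\phi+u$. Then
\begin{equation}\label{equ}
Lu+F(\phi+u)-F(\phi)=-r_\ep,\qquad
u|_\Sigma=f1_\gamma+e^\beta1_\sigma,\qquad u(0)=y_0,
\end{equation}
and
\begin{equation}\label{split}
S(v_\beta;f)=\tfrac12\|\phi\|_\cY^2+\langle\phi,u\rangle_\cY
+\tfrac12\|(u,f)\|_\cH^2 .
\end{equation}

\textbf{Step 2. The sign of the flux on the faces.} In this step the constants
do not depend on $B$. By \eqref{ej}, $\|e^\beta\|_{L^2}\le C\Lambda$. Lemma
\ref{l:fix} and \eqref{head} give a solution $(\bar u,\bar f)$ of \eqref{equ}
with norm at most $C\Lambda$ in $\cH$. Let $f\in\Phi[v_\beta]$. By
\eqref{split} and Proposition \ref{p:pulse}(ii),
\[
\tfrac12\|(u,f)\|_\cH^2\le\tfrac12\|(\bar u,\bar f)\|_\cH^2
+C\Lambda\|u-\bar u\|_{L^2},
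\]
and therefore
\begin{equation}\label{apriori}
\|(u,f)\|_\cH\le C\Lambda .
\end{equation}
Regard \eqref{equ} as a linear equation by \eqref{pot}, and take $u_j$ with the
same potential. The function $u-\Lambda\beta_ju_j$ is $O(\Lambda)$ in $L^2(Q)$
and equals $b+\Lambda(t-t_j)$ on $\sigma_0\times J_j$. By (L2),
$|\xi_j(u)-\Lambda\beta_j\xi_j(u_j)|\le C_1\Lambda$. We now fix $B>C_1$. Then
every best response satisfies
\begin{equation}\label{faces}
\xi_j(u)>0\ \text{ if }\beta_j=B,\qquad\xi_j(u)<0\ \text{ if }\beta_j=-B .
\end{equation}

\textbf{Step 3. The flux does not vanish.} We claim that, for small $\ep$,
\begin{equation}\label{gap}
\xi_j(u)\ne0\quad\text{for all }j,\ \text{all }\beta\in[-B,B]^m
\text{ and all }f\in\Phi[v_\beta].
\end{equation}
Suppose instead that, for some $j$ and a sequence $\ep\to0$, there are best
responses $f_\ep$ with states $y_\ep=\phi+u_\ep$ and $\xi_j(u_\ep)=0$. Choose
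$I=(t_j-3\tau,t_j+3\tau)\subset J_j$ with $3M\tau<1$ and $e_j=0$ for $t\in I$.

On $\sigma_0\times I$ we have $u_\ep=b+\Lambda(t-t_j)$, so
$\nabla u_\ep(0,t_j)=0$. By \eqref{apriori} and (L2), $\nabla u_\ep/\Lambda$ is
uniformly H\"older continuous near $(0,t_j)$, with some exponent
$\vartheta>0$. The gradient of $u_\ep(\ep x,t_j+\ep^2t)$ is thus locally
$O(\Lambda\ep^{1+\vartheta})=o(1)$, and its boundary value is
$b+\Lambda\ep^2t$. So $u_\ep$ satisfies the hypothesis of Proposition
\ref{p:pulse}(iii).

Along a subsequence, $F'(y_\ep)$ converges weakly-$*$ to a potential $\bar a$,
and $u_\ep/\Lambda$ converges with its gradient to a function $U$, locally
uniformly in $(\Omega\cup\sigma_0)\times I$. On compact subsets of
$\Omega\times I$ we eventually have $y_\ep=u_\ep$. Passing to the limit in the
state equation and in its spatial derivatives,
\[
|LU|\le M|U|,\qquad L_{\bar a}\partial_{x_i}U=0\quad\text{in }\Omega\times I,
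\qquad U=t-t_j\quad\text{on }\sigma_0\times I .
\]
It follows that $\nabla U\ne0$ a.e. Otherwise Lemma \ref{l:uc} would give a set
of times of positive measure at which $U(\cdot,t)$ is constant, hence equal to
$t-t_j$. Almost everywhere on these slices we would have
$1=LU\le M|t-t_j|<1$.

Next, there is a pair $(\bar z,\bar h)$, vanishing for $|t-t_j|\ge\tau$, with
\[
L_{\bar a}\bar z=0,\qquad\bar z|_\Sigma=\bar h1_\gamma,\qquad\xi_j(\bar z)=1 .
\]
Indeed, a nonnegative nonzero control before $t_j$ gives $\xi_j(\bar z)>0$ by
Hopf's lemma, and after $t_j$ we use (L3).

Up to time $t_j+2\tau$, let $y_\ep+z_\ep^\pm$ be the states for the followers
$f_\ep\pm\bar h/\ep$. The functions $\ep z_\ep^\pm$ solve linear equations with
potentials $a_\ep^\pm$ given by \eqref{pot} and boundary data
$\pm\bar h1_\gamma$. They and their gradients are bounded locally in the
interior. Since $\ep\Lambda\to\infty$, Lemma \ref{l:av} with $A_k=\Lambda$
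shows that $a_\ep^\pm\to\bar a$ weakly-$*$. By (L1) and (L2),
\[
\ep z_\ep^\pm\to\pm\bar z\ \text{ in }L^2,\qquad
\ep\,\xi_j(z_\ep^\pm)\to\pm1,\qquad
\ep z_\ep^\pm(t_j+2\tau)\to0\ \text{ in }L^2(\Omega).
\]
By (L3) and Lemma \ref{l:fix}, controls of norm $o(1/\ep)$ bring $z_\ep^\pm$ to
zero at time $t_j+3\tau$. We have obtained followers $f_\ep+h_\ep^\pm$ with
states $y_\ep+z_\ep^\pm$, where $(z_\ep^\pm,h_\ep^\pm)$ vanish outside $I$ and
$\ep(z_\ep^\pm,h_\ep^\pm)\to\pm(\bar z,\bar h)$ in $\cH$. Optimality,
\eqref{split}, \eqref{apriori} and Proposition \ref{p:pulse}(iii) give
\begin{align*}
0&\le S(v_\beta;f_\ep+h_\ep^+)+S(v_\beta;f_\ep+h_\ep^-)-2S(v_\beta;f_\ep)\\
&=\langle\phi,z_\ep^++z_\ep^-\rangle_\cY
+\big\langle(u_\ep,f_\ep),(z_\ep^++z_\ep^-,h_\ep^++h_\ep^-)\big\rangle_\cH
+O(\ep^{-2})\\
&=\frac\Lambda\ep\big(-c_0+o(1)\big).
\end{align*}
This contradiction proves \eqref{gap}.

\textbf{Step 4. Conclusion.} Fix a small $\ep$. For $\varsigma\in\{-1,1\}^m$,
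let $C_\varsigma$ be the set of $\beta\in[-B,B]^m$ for which some
$f\in\Phi[v_\beta]$ satisfies $\varsigma_j\xi_j(u)\ge0$ for all $j$. These sets
cover the cube. They are closed by Lemma \ref{l:stab} and (L2). By
\eqref{faces}, none of them meets two opposite faces. Lebesgue's covering
theorem \cite{HW} states that some point then belongs to $m+1$ of the sets. The
corresponding best responses are distinct by \eqref{gap}.

Finally take $m=1$. Along a continuous selection, $\xi_1(u)$ would be a
continuous function of $\beta$. This is incompatible with \eqref{faces} and
\eqref{gap}.
\end{proof}

\subsection{The optimality system of the leader}\label{s:fail}

In this subsection we take Carleman weights, $n\le3$, and $F\in C^3$ with $F''$
and $F'''$ bounded. Given $(v,f)\in\cG$ with state $y$, let $\cT$ be the space
of triples $\bz=(z,h,e)\in\cH\times\cV$ that solve \eqref{lin} with $a=F'(y)$,
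$r=0$ and $z_0=0$. The triples with $e=0$ form a subspace $\cT_0$, which we
regard as a subspace of $\cH$.

\begin{lemma}\label{l:foll}
For $(v,f)\in\cG$ there is a unique $p\in\cP$ satisfying the first line of
\eqref{OS}. With $K=\|v\|_\cV+\|y_0\|_{L^2}$, we have $\|p\|_\cP\le CK$ and
$|p|\le CK\varrho^2$. The bilinear form
\[
\cQ(\bz,\bz')=\langle(z,h),(z',h')\rangle_\cH-\int_QpF''(y)zz'
\]
is positive semidefinite on $\cT_0$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $a=F'(y)$ and $\bz=(z,h,0)\in\cT_0$. By dominated
convergence, $F(y+sz)-F(y)-saz=o(s)$ in $\cY$ as $s\to0$. Apply \eqref{tail}
and Lemma \ref{l:fix} with $\bar y=y+sz$. We get followers $f+h_s$ with states
$y+z_s$, where $(z_s,h_s)=s(z,h)+o(s)$ in $\cH$. Hence $(y,f)\perp\cT_0$. By
\eqref{green}, $\cT_0$ is the orthogonal complement of the closed subspace
$\{(\varrho^{-2}L_a^*q,\varrho_0^{-2}\partial_\nu q):q\in\cP\}$. This gives a
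unique $p$, and $\|p\|_\cP\le CK$ by Lemma \ref{l:stab}.

\textbf{Step 2.} Let $\theta_-$ and $\theta_+$ be the minimum and maximum of
$\theta$. Put $\mu=e^{-2\theta_-/\ell}$ and
$\tilde y=e^{2(\theta_+-\theta_-)/\ell}y$. Since $2\theta_+<3\theta_-$, the
function $L\tilde y$ and the initial and boundary values of $\tilde y$ are
$O(K)$ in $L^2$. By \eqref{carl}, $\mu p$ and $\mu'p$ are $O(K)$ in
$H^{2,1}(Q)$ and vanish at time $T$. From
$L_a^*(\mu p)=\mu\varrho^2y-\mu'p$ we get
\[
|\mu p|(t)\le e^{MT}\int_t^Te^{(s-t)\Delta}\big(|\tilde y|+|\mu'p|\big)(s)\,ds,
\]
where $e^{t\Delta}$ is now the Dirichlet semigroup of $\Omega$. We have
$|\tilde y|+|\mu'p|\le R_1+R_2$, where $R_1$ is $O(K)$ in
$L^\infty(0,T;L^2(\Omega))$, and $R_2$ is caloric, with zero initial value and
a boundary value $g\ge0$ that is $O(K)$ in $L^2(\Sigma)$.

The contribution of $R_1$ is $O(K)$, because
$\|e^{s\Delta}\|_{L^2\to L^\infty}\le s^{-n/4}$ is integrable. For $R_2$, let
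$d(x)$ be the distance to $\Gamma$. The caloric Poisson kernel of $\Omega$
satisfies $\Pi(x,x',s)\le Cd(x)s^{-1-n/2}e^{-|x-x'|^2/Cs}$; see
\cite[Section 4.6]{Davies}. By the semigroup property, the contribution of
$R_2$ at $(x,t)$ is at most
\[
C\int_\Sigma g(x',t')\int_{|t-t'|}^{2T}\Pi(x,x',s)\,ds\,d\Sigma
\le C\int_\Sigma\frac{d(x)\,g(x',t')}{|(x-x',t-t')|^{n}}\,d\Sigma .
\]
The squared $L^2(\Sigma)$ norm of the last kernel is at most
$Cd^2\int_d^C\rho^{-n}d\rho$, which is bounded for $n\le3$. Thus
$|p|\le CK/\mu\le CK\varrho^2$.

\textbf{Step 3.} Taking $q=p$ in \eqref{green} gives
\begin{equation}\label{second}
S(v;f+h_s)-S(v;f)=\tfrac12\|(z_s,h_s)\|_\cH^2
-\int_Qp\,\big[F(y+z_s)-F(y)-az_s\big].
\end{equation}
Divide by $s^2$ and let $s\to0$, using Step 2. We obtain $\cQ(\bz,\bz)\ge0$.
\end{proof}

\begin{remark}\label{r:lin}
For linear $F$, in any dimension, the Stackelberg pair does satisfy \eqref{OS}.
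Choose $(\zeta,h_\zeta)\in\cT_0$ such that
$(\zeta+\alpha\varrho^{-2}(y-y_d)1_{\Omega_d},h_\zeta)\perp\cT_0$. As in Step 1,
this gives $\psi$. The directions $(z,h,e)$ of the affine space $\cG$ satisfy
$(z,h)\perp\cT_0$. So \eqref{green} gives
$\alpha\int_{Q_d}(y-y_d)z=-\int_{\sigma_T}e\,\partial_\nu\psi$, and the
optimality of the leader becomes $v=\varrho_*^{-2}\partial_\nu\psi$.
\end{remark}

We next show that two functionals on $\cG$ can be expanded in terms of the
state alone, in the norm of $L^2(Q)$. This will allow us to absorb them into a
target.

\begin{lemma}\label{l:exp}
Let $e$ and $\varrho_*^2v^\dagger$ belong to $C_c^\infty(\sigma_T)$, and define
$\Xi=-\int_{\sigma_T}e\,\partial_\nu p$ on $\cG$. Fix $(\hat v,\hat f)\in\cG$,
and take $\cT$ and $\cQ$ at this point. There are $\bz=(z,h,e)\in\cT$, with
$\|(z,h)\|_\cH$ bounded in terms of $e$ only, and $w_1,w_2\in L^2(Q)$ such
that, uniformly on $\cG$,
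\begin{align}
\Xi-\hat\Xi&=\int_Qw_1(y-\hat y)+O\big(\|y-\hat y\|^2_{L^2(Q)}\big),\label{e1}\\
\langle v-\hat v,v^\dagger\rangle_\cV
&=\int_Qw_2(y-\hat y)+O\big(\|y-\hat y\|^2_{L^2(Q)}\big).\label{e2}
\end{align}
Moreover, for all $\bz'=(z',h',e')\in\cT$,
\begin{equation}\label{e3}
\int_Qw_1z'=\cQ(\bz,\bz'),\qquad\int_Qw_2z'=\langle e',v^\dagger\rangle_\cV .
\end{equation}
\end{lemma}

\begin{proof}
Write $a=F'(y)$ and $\hat a=F'(\hat y)$. Let $d\in C^\infty(\overline\Omega)$
satisfy $d=0$ and $\partial_\nu d=-1$ on $\Gamma$. If $\varphi\in H^{2,1}(Q)$
vanishes near $t=T$, testing with $d\varphi$ gives
\begin{equation}\label{lift}
\begin{split}
\int_\Sigma\varphi\,(y-\hat y)&=\int_QL^*_{\hat a}(d\varphi)\,(y-\hat y)
+\int_Qd\varphi\,\big[F(y)-F(\hat y)-\hat a(y-\hat y)\big],\\
\int_\Sigma\varphi z'&=\int_QL^*_{\hat a}(d\varphi)\,z' .
\end{split}
\end{equation}
The first line is always at most $C\|\varphi\|_{H^{2,1}}\|y-\hat y\|_{L^2}$ in
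absolute value. Its last integral is $O(\|y-\hat y\|_{L^2}^2)$ if $\varphi$ is
bounded. Taking for $\varphi$ a smooth extension of
$\varrho_*^2v^\dagger1_\sigma$ proves the assertions on $w_2$.

Let $\tilde e$ be a smooth extension of $e1_\sigma$ that vanishes for $t$ near
$0$ and $T$. Let $(z^0,h)$ be given by (L3) for the potential $\hat a$ and
$r=-L_{\hat a}\tilde e$, and put $z=\tilde e+z^0$. Then $(z,h,e)\in\cT$, and $z$
is bounded and vanishes after some time $\tau<T$. Since $L_az=(a-\hat a)z$,
formula \eqref{green} with $q=p$ and with $q=\hat p$ gives
\begin{equation}\label{dXi}
\Xi-\hat\Xi=\int_Q\varrho^2z(y-\hat y)+\int_\Sigma\varrho_0^2z^0(y-\hat y)
-\int_Qp\,(a-\hat a)z .
\end{equation}
For $r\in L^2(Q)$ vanishing after $\tau$, let $z_r$ be given by (L3) for the
potential $a$. Formula \eqref{green} with $q=p-\hat p$ gives
\[
\int_Qr(p-\hat p)=\int_Qz_r\big[\varrho^2(y-\hat y)-(a-\hat a)\hat p\big]
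+\int_\Sigma\varrho_0^2z_r(y-\hat y).
\]
By Lemma \ref{l:foll} and \eqref{lift}, the right hand side is at most
$C\|r\|_{L^2}\|y-\hat y\|_{L^2}$. Hence
$\|p-\hat p\|_{L^2(\Omega\times(0,\tau))}\le C\|y-\hat y\|_{L^2(Q)}$. Since
$F''$ and $F'''$ are bounded, the last integral in \eqref{dXi} equals
$\int_Q\hat pF''(\hat y)z(y-\hat y)+O(\|y-\hat y\|_{L^2}^2)$. Using
\eqref{lift} once more, we obtain \eqref{e1} and \eqref{e3} with
\[
w_1=\big(\varrho^2-\hat pF''(\hat y)\big)z+L_{\hat a}^*(d\varrho_0^2z^0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fail}]
\textbf{Step 1. A branch of best responses that ends.} Use the proof of Theorem
\ref{t:ties} with $m=1$. Let $\beta^*=\max C_{-1}<B$ and $v^*=v_{\beta^*}$. By
\eqref{gap} and Lemma \ref{l:stab}, the best states for $v^*$ form two disjoint
compact subsets $K_-\ne\emptyset$ and $K_+$ of $L^2(Q)$, according to the sign
of $\xi_1(u)$. Choose an open set $\cO\supset K_-$ of $L^2(Q)$ whose closure
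does not meet $K_+$.

By Lemma \ref{l:stab} there is $R>0$ such that no leader with
$\|v-v^*\|_\cV\le3R$ has a best state on $\partial\cO$. For $\beta>\beta^*$ all
best responses have $\xi_1(u)>0$, so their states can only accumulate on $K_+$
as $\beta\downarrow\beta^*$. Hence some leader $v^1$ with
$\|v^1-v^*\|_\cV\le R$ has no best state in $\cO$. The set
\[
\cG_1=\{(v,f)\in\cG:\|v-v^*\|_\cV\le3R,\ y\in\cO\}
\]
is sequentially compact for weak convergence of $v$ and strong convergence of
$(y,f)$. Its projection $\cV_1$ on $\cV$ contains $v^*$ and not $v^1$.

Let $\bar v$ be a point of $\cV_1$ nearest to $v^1$, and put
$v^\sharp=(\bar v+v^1)/2$. Then $\|\bar v-v^*\|_\cV\le2R$ and
$\bar v\ne v^\sharp$. Moreover $\bar v$ is the only point of $\cV_1$ nearest to
$v^\sharp$, and minimizing sequences for this distance converge strongly to
$\bar v$. Choose $e\in C_c^\infty(\sigma_T)$ with
$\langle\bar v-v^\sharp,e\rangle_\cV<0$.

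\textbf{Step 2. Choice of the pair.} For $\delta>0$ take $v_\delta^\dagger$ with
$\varrho_*^2v_\delta^\dagger\in C_c^\infty(\sigma_T)$, in such a way that
$v_\delta^\dagger\to v^\sharp$ as $\delta\to0$. The functional $\Xi$ is bounded
on $\cG_1$, and it is continuous by \eqref{e1}. So
\begin{equation}\label{aux}
\tfrac12\|v-v_\delta^\dagger\|_\cV^2+\delta\,\Xi
\end{equation}
has a minimizer $(\hat v,\hat f)$ on $\cG_1$, and $\hat v\to\bar v$ as
$\delta\to0$. The term $\delta\,\Xi$ is suggested by Minty's parametrization of
monotone graphs \cite{Minty}. It removes the need for any nondegeneracy of
$\cQ$.

Take $\bz,w_1,w_2$ from Lemma \ref{l:exp} at $(\hat v,\hat f)$. By Lemma
\ref{l:foll}, $\cQ(\bz,\bz)$ stays bounded as $\delta\to0$. We can therefore fix
$\delta$ so that $\|\hat v-v^*\|_\cV<3R$ and
\begin{equation}\label{neg}
\langle\hat v-v_\delta^\dagger,e\rangle_\cV+\delta\,\cQ(\bz,\bz)<0 .
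\end{equation}

\textbf{Step 3. Choice of the target.} Put $w=\delta w_1-w_2$. By minimality in
\eqref{aux} and by \eqref{e1}--\eqref{e2}, the inequality
\begin{equation}\label{prox}
\tfrac12\|v\|_\cV^2-\tfrac12\|\hat v\|_\cV^2+\int_Qw(y-\hat y)
+\tfrac{\alpha_0}2\|y-\hat y\|_{L^2(Q)}^2\ge0
\end{equation}
holds on $\cG_1$ when $\alpha_0$ is large. We claim that it holds on all of
$\cG$ when $\alpha_0$ is large. If not, there are $(v_k,f_k)\in\cG$ violating it
with $\alpha_0=k$. Then $y_k\to\hat y$ in $L^2(Q)$ and
$\limsup\|v_k\|_\cV\le\|\hat v\|_\cV$. A state determines its boundary values,
so $v_k\rightharpoonup\hat v$, and then $v_k\to\hat v$ strongly. Thus
$(v_k,f_k)\in\cG_1$ for large $k$, a contradiction.

For $\alpha>\alpha_0$ define $y_d=\hat y-w/\alpha$. By \eqref{prox},
\[
P(v;f)-P(\hat v;\hat f)\ge\tfrac12(\alpha-\alpha_0)\|y-\hat y\|^2_{L^2(Q)}
\quad\text{on }\cG .
\]
So $(\hat v,\hat f)$ is the only Stackelberg pair.

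\textbf{Step 4. There are no multipliers.} Suppose that this pair satisfies
\eqref{OS}. Then $\bzeta=(\zeta,\varrho_0^{-2}\partial_\nu\psi,0)$ belongs to
$\cT_0$. Take $q=\psi$ in \eqref{green}, and use $\alpha(\hat y-y_d)=w$ and
\eqref{e3}. For all $\bz'\in\cT$ we find
\[
\langle\hat v-v_\delta^\dagger,e'\rangle_\cV+\delta\,\cQ(\bz,\bz')
+\cQ(\bzeta,\bz')=0 .
\]
The choice $\bz'=\bzeta$ gives
$\delta\,\cQ(\bz,\bzeta)=-\cQ(\bzeta,\bzeta)\le0$, by Lemma \ref{l:foll}. The
choice $\bz'=\bz$ gives $\cQ(\bz,\bzeta)>0$, by \eqref{neg}. This is a
contradiction.
\end{proof}

\subsection{Uniqueness of the Stackelberg pair}\label{s:pair}

\begin{proof}[Proof of Theorem \ref{t:pair}]
\textbf{Step 1.} Existence follows from Lemma \ref{l:stab}. If $F$ is linear,
then $\cG$ is affine and $P$ is strictly convex on it, so the pair is unique.

In general, let $\mathcal R\subset L^2(Q_d)$ be the set of restrictions of best
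states. By Lemma \ref{l:uc}, the restriction determines the state and hence the
pair. The Stackelberg pairs are the maximizers in
\[
\Upsilon(y_d)=\max_\cG\Big\{\int_{Q_d}\big(y\,y_d-\tfrac12y^2\big)
-\frac1{2\alpha}\|v\|_\cV^2\Big\}.
\]
The function $\Upsilon$ is convex and continuous, and each maximizer gives a
subgradient $y|_{Q_d}$. By Mazur's theorem \cite{Phelps}, the subgradient is
unique on a dense $G_\delta$ set. This proves generic uniqueness.

\textbf{Step 2.} Suppose that the pair is unique for every $y_d$. By Lemma
\ref{l:stab} its state depends continuously on $y_d$. So $\partial\Upsilon$ has
a continuous selection. It is therefore single valued, with range in
$\mathcal R$. The domain of the conjugate function $\Upsilon^*$ is convex and
contains $\mathcal R$. By the Br\o ndsted--Rockafellar theorem \cite{Phelps}, it
lies in the closure of the range of $\partial\Upsilon$. Hence
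$\overline{\mathcal R}$ is convex.

Every element of $\overline{\mathcal R}$ solves $Ly+F(y)=0$ in $Q_d$. Applying
this to convex combinations, we see that $F$ is affine between $y^0(x,t)$ and
$y^1(x,t)$, for any two best states $y^0,y^1$ and any $(x,t)\in Q_d$.

\textbf{Step 3.} Fix a best state $y^0$, a ball $\mathcal B\Subset\Omega_d$ and
a positive $e\in\cV$. Let $y^k$ be a best state for the leader $ke$. By Lemma
\ref{l:stab}, (L1) and (L2), a subsequence of $y^k/k$ converges in $L^2(Q)$ and
locally uniformly in $\Omega\times(0,T]$. Its limit $U$ solves $L_aU=0$ for
some potential, with $U=e$ on $\sigma_T$ and $U(T)=0$.

Let $\tau<T$. By Lemma \ref{l:uc}, $U$ is not identically zero in
$\mathcal B\times(\tau,T)$. Since $U(T)=0$, the strong maximum principle shows
that it takes both signs there. So $y^k$ tends to $+\infty$ at one point of
this cylinder and to $-\infty$ at another. On the other hand, $y^0$ tends to
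zero uniformly on $\mathcal B$ as $t\to T$. Letting $\tau\to T$ and using Step
2, we find that $F$ is affine on $(0,\infty)$ and on $(-\infty,0)$. As
$F\in C^1$ and $F(0)=0$, it is linear.
\end{proof}

\section{Inner leader control}\label{s:inner}

An inner leader can produce any compactly supported pulse, which makes the
construction shorter. Lemma \ref{l:stab} holds for \eqref{sys2} and leaders
vanishing after a fixed time, with the same proof.

\begin{proof}[Proof of Theorem \ref{t:inner}]
\textbf{Step 1. The pulses.} Assume that $0\in\omega$, and take $t_j$, $J_j$ as
in Section \ref{s:ties}. Since $F$ is not linear, there is $l$ such that the
bounded function $\Theta(s)=F(s+l)-F(s)$ is not constant. Fix $s_1,s_2$ with
$\Theta(s_1)>\Theta(s_2)$.

Let $q$ be a smooth function of $|x|^2+t^2$ that equals $1$ on
$O_1=\{|x|^2+t^2\le1\}$, is analytic on $O_2=\{1<|x|^2+t^2<2\}$, and vanishes
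elsewhere. Then $L^*q=0$ on $O_1$. Also $\nabla L^*q\ne0$ a.e.\ on $O_2$.
Otherwise, by analyticity, $L^*q$ would be independent of $x$, hence zero, and
$q$ would vanish. Let $0\le\chi\in C_c^\infty(\R^{n+1})$ equal $1$ on the
support of $q$.

Let $K\ge1$, $B>0$ and $\beta\in[-B,B]^m$. In the variables
$X=(x/\ep,(t-t_j)/\ep^2)$ define
\begin{align*}
\phi_{j,1}&=-K|O_1|^{-1}\ep^{-n-4}\varrho^{-2}(L^*q)(X-X_1)
+(\beta_j+l)\chi(X-X_1),\\
\phi_{j,2}&=K|O_1|^{-1}\ep^{-n-4}\varrho^{-2}(L^*q)(X-X_2)+\beta_j\chi(X-X_2),\\
\phi_{j,3}&=-c_j\ep^{-n-2}\varrho^{-2}\chi(X-X_3)/\|\chi\|_{L^1},
\end{align*}
where the fixed points $X_i$ make the supports disjoint, and
\[
c_j=\frac K{|O_1|}\int_{O_2}q(X)
\big[F'(\phi_{j,1}(X+X_1))-F'(\phi_{j,2}(X+X_2))\big]\,dX .
\]
The numbers $c_j$ are $O(K)$ and depend continuously on $\beta$. Let $\phi$ be
the sum of all these functions and let $v_\beta=L\phi+F(\phi)$. The states are
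$y=\phi+u$, with $Lu+F(\phi+u)-F(\phi)=0$.

Integrate by parts in the terms of $\langle\phi,u\rangle_\cY$ that contain
$L^*q$. They become
\[
\pm\frac K{|O_1|}\int q(X-X_i)\big[F(\phi+u)-F(\phi)\big]\,dX,
\]
with the sign $+$ for $i=1$ and $-$ for $i=2$. By (L2) it follows that
$|\langle\phi,u\rangle_\cY|\le C_K\|u\|_{L^2}$ for small $\ep$. Now let
$\ep\to0$ with $u$ bounded in $L^2(Q)$. The translates of $O_1$ contribute
$K[\Theta(u(0,t_j)+\beta_j)-\Theta(\beta_j)]+o(1)$. By Lemma \ref{l:av}, the
translates of $O_2$ contribute $c_ju(0,t_j)+o(1)$, and this is cancelled by
$\phi_{j,3}$. Therefore, uniformly for bounded $(u,f)$ and $\beta$,
\begin{equation}\label{model}
S(v_\beta;f)=c(\ep,\beta)+\tfrac12\|(u,f)\|_\cH^2
+K\sum_{j=1}^m\Theta\big(u(0,t_j)+\beta_j\big)+o(1).
\end{equation}

\textbf{Step 2. Conclusion.} Below, $C$ does not depend on $K$ or $B$, and $\ep$
is small in terms of both. By Lemma \ref{l:fix}, some follower has
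$\|(u,f)\|_\cH\le C$. The bound on $\langle\phi,u\rangle_\cY$ shows that
$(u,f)$ stays bounded as $\ep\to0$ for best responses. Then \eqref{model} gives
$\|(u,f)\|_\cH+|u(0,t_j)|\le C\sqrt K$ for them. So for $B$ large in terms of
$K$, the number $\xi_j=u(0,t_j)+\beta_j-s_1$ has the sign of $\beta_j$ when
$|\beta_j|=B$.

Suppose that $\xi_j=0$ for a best response $f$. Add $\lambda\bar h$ to $f$,
where $\bar h\ge0$ is a fixed nonzero control acting in $J_j$ before $t_j$. The
variation $z$ of the state depends continuously on $\lambda$, and
$z(0,t_j)/\lambda\ge c>0$ by comparison. So $z(0,t_j)=s_2-s_1$ for some
$|\lambda|\le C$. By (L3) and Lemma \ref{l:fix}, we can then return $z$ to zero
within $J_j$ with a variation of norm at most $C$. By \eqref{model}, the cost
changes by at most
\[
C\sqrt K-K\big(\Theta(s_1)-\Theta(s_2)\big)+o(1),
\]
which is negative if $K$ is large. Thus $\xi_j\ne0$ for all best responses, and
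the covering argument in Step 4 of Section \ref{s:ties} finishes the proof.
\end{proof}

\section{Conclusions and further problems}

The leaders that we construct are large. Under the hypotheses of Section
\ref{s:fail}, ties cannot occur for small data. Indeed, \eqref{second} holds
for every competing follower of finite cost, and together with
$|p|\le CK\varrho^2$ it shows that the best response is unique when
$\|v\|_\cV+\|y_0\|_{L^2}$ is small.

Theorem \ref{t:fail} also limits what can be expected from algorithms based on
\eqref{OS}. For its targets, no solution of that system is the Stackelberg
pair. A correct system should contain multipliers for the constraints that
compare the selected response with its rivals, as in \cite{Mirrlees,YZ}. By
Theorem \ref{t:ties}, there is no bound on the number of rivals that is valid
for all leaders.

Several questions remain open. We have proved Theorem \ref{t:fail} only for
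boundary controls, $n\le3$ and $\Omega_d=\Omega$, and we do not know whether the
set of targets for which \eqref{OS} fails has interior points. We also do not
know whether, for every nonlinear $F$, some leader has infinitely many best
responses.

\appendix
\section{Appendix: proof of Lemma \ref{l:mom}}

\begin{proof}
Give the monomial $x^\beta t^i$ the degree $|\beta|+2i$, and let $k$ be the
integer part of $\kappa-n-2$. The moments of $g\in E_\kappa$ of degree at most
$k$ converge. Subtract from $g$ a linear combination of fixed functions in
$C_c^\infty(O)$ that has the same moments. The result $\tilde g$ depends
linearly on $g$, equals $g$ outside $O$, and satisfies
$\|\tilde g\|_\kappa\le C\|g\|_\kappa$. Put $\mathcal Eg=G*\tilde g$, where the
heat kernel $G$ is extended by zero to $t\le0$. This function vanishes for
$t<0$ and solves $L\mathcal Eg=\tilde g$.

Let $\|g\|_\kappa=1$. The kernel $G$ is smooth away from the origin and
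parabolically homogeneous of degree $-n$. In particular $G\le C|X|^{-n}$, so
$\mathcal Eg$ is bounded for $|X|\le2$. Let $|X|>2$. By scaling, the region
$|X'|>|X|/2$ contributes $O(|X|^{2-\kappa})$ to the convolution. For
$|X'|\le|X|/2$, Taylor's formula gives
\[
G(X-X')=\sum_{i=0}^kG_i(X,X')+O\big(|X|^{-n-k-1}|X'|^{k+1}\big),
\]
where $G_i$ is a polynomial of degree $i$ in $X'$ and
$|G_i|\le C|X|^{-n-i}|X'|^i$. The remainder contributes $O(|X|^{2-\kappa})$,
because $k+1>\kappa-n-2$. By the moment conditions, the integral of
$G_i\tilde g$ over $|X'|\le|X|/2$ is the opposite of its integral over the
complement. The latter is $O(|X|^{2-\kappa})$, because $i<\kappa-n-2$. Thus
$\|\mathcal Eg\|_{\kappa-2}\le C$. The bound on the gradient follows from
interior estimates on unit cylinders.
\end{proof}

\end{document}
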